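# Tight quasi-polynomial bounds on exact conic relaxations for a class of two-stage stochastic standard quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large an exact conic relaxation of the two-stage stochastic standard quadratic problem must be when the stage dimensions $n_1,n_2$ are fixed and the number $S$ of scenarios grows. Call the data regular if the recourse cost is concave along the edges of the simplex and the first-stage bounds are not binding. We construct one semidefinite relaxation of size $S^{O(\log S)}$ that is exact for all regular data. For $n_1\ge3$ and $n_2\ge2$, every relaxation with this property has size $S^{\Omega(\log S)}$, even if completely positive blocks of bounded order are allowed alongside arbitrary semidefinite blocks. The proofs also determine the worst-case level at which the sum-of-squares hierarchy solves concave quadratic minimization of fixed rank $k\ge3$ over $\{0,1\}^S$: it is $\Theta(\log S)$.

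*Keywords:* Stochastic optimization, standard quadratic problem, copositive optimization, extended formulations, sums of squares

## 1. Background and motivating examples

Bomze, Gabl, Maggioni & Pflug (2022) introduced the two-stage stochastic standard quadratic problem. With $S\ge2$ scenarios of probabilities $p_s>0$ it reads

$$
\begin{aligned}
\mathrm{val}:=\min\ & x^\top \mathsf Ax+\sum_{s=1}^S p_s\big(2x^\top \mathsf B_s^\top y_s+y_s^\top \mathsf C_sy_s\big)\\
\text{s.t. }& \mathbf 1^\top x+\mathbf 1^\top y_s=1,\quad x\in\mathbb R^{n_1}_+,\quad y_s\in\mathbb R^{n_2}_+,\quad s\in[1:S].
\end{aligned}\tag{1}
$$

The objective is linear in the *lifted point* $(\mathsf X,\mathsf Z_s,\mathsf Y_s)_s=(xx^\top,y_sx^\top,y_sy_s^\top)_s$. The reformulation of Burer (2009) is exact, but it needs a completely positive block whose order grows with $S$. Bomze et al. proposed a relaxation with one small block per scenario. They proved it exact in a special case and could hardly distinguish the two bounds numerically. This raises the question whether *any* exact conic relaxation scales polynomially in $S$.

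Fix an integer $\Delta$. A *conic relaxation of size $R$* is a set, independent of the data, that contains all lifted feasible points and is an affine image of an affine section of

$$\mathcal S_+^R\times\mathcal K_1\times\dots\times\mathcal K_R .$$

Here the $\mathcal K_i\subseteq\mathbb R^\Delta$ are arbitrary closed convex semialgebraic cones, such as completely positive cones of bounded order. The relaxation is *semidefinite* if it uses no $\mathcal K_i$. It is *exact* for given data if the linearized objective has minimum $\mathrm{val}$ over it.

A *policy* is a vector $z\in[1:n_2]^S$. Put $x_0:=1-\mathbf 1^\top x$, and let $Q(x,z)$ be the objective of (1) at $y_s=x_0\mathbf e_{z_s}$. We call the data *regular* if

1. $(\mathsf C_s)_{ii}+(\mathsf C_s)_{jj}\le2(\mathsf C_s)_{ij}$ for all $s,i,j$, and
2. $Q(x,z)\ge\mathrm{val}$ for all policies $z$ and all $x\in\mathbb R^{n_1}$.

The first condition says that the recourse cost is concave along edges, so some optimal solution is given by a policy. The second says that the bounds $x\ge0$ and $\mathbf 1^\top x\le1$ can then be dropped without changing the value.

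**Theorem 1.** *Fix $n_1,n_2,\Delta$.*

*(a) There is an explicit semidefinite relaxation of size $S^{O(\log S)}$ that is exact for all regular data.*

*(b) If $n_1\ge3$ and $n_2\ge2$, every conic relaxation that is exact for all regular data has size $S^{\Omega(\log S)}$.*

Part (b) applies in particular to relaxations that are exact for all data. In these dimensions, the scenario-wise relaxation therefore cannot be made exact by adding polynomially many blocks for bounded groups of scenarios together with semidefinite constraints of polynomial size.

**Notation.** We write $[1:S]=\{1,\dots,S\}$, $\mathbf 1$ for the vector of ones, $\mathbf e_j$ for unit vectors, $|\cdot|$ for the Euclidean norm and $B(p,r)$ for closed balls. A *box* is a product $J_1\times\dots\times J_S$ of nonempty finite sets. A function on a box has *degree* at most $d$ if it is a sum of functions of at most $d$ coordinates each. It is *separable* if $d=1$. The closed convex cone of sums of squares of functions of degree at most $d$ is $\Sigma_d$. A function is *admissible of rank $k$* if it has the form

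$$f(z)=m(z)-|v(z)|^2\ge0,$$

where $m(z)=\sum_sm_s(z_s)\in\mathbb R$ and $v(z)=\sum_sv_s(z_s)\in\mathbb R^k$.

**Example 1.** An investor buys $n_1$ assets now. After observing the scenario, she puts the remaining budget into the cheapest of $n_2$ alternatives with linear costs. If $Q(\cdot,z)$ is convex for each policy and has a global minimizer within the budget, the data are regular. The problem is still non-convex in general, because the best policy depends on $x$.

**Example 2.** If $g$ is a concave quadratic of rank $k$, then $g-\min g$ is admissible on $\{0,1\}^S$. It lies in $\Sigma_d$ exactly when level $d$ of the sum-of-squares hierarchy finds $\min g$.

Theorem 1 rests on the following result.

**Theorem 2.** *(a) Every admissible function of rank $k$ on a box with $|J_s|\le q$ lies in $\Sigma_d$ for some $d\le C(k,q)\log S$.*

*(b) For all large $N=2^n$ there is an explicit admissible function $f_N$ of rank three on $\{0,1\}^{4N}$, with minimum $0$ and maximum $O(N^2)$, such that $f_N+\frac1{400}\notin\Sigma_d$ for $d\le n/200$.*

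The bound in (a) holds for arbitrary real coefficients and needs no genericity assumption.

Section 2 reviews earlier work and collects basic rules. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Conic relaxations and sums of squares: basic facts

For fixed $n_1,n_2$, problem (1) is solvable in polynomial time; see Del Pia (2026) for a much more general result. Gabl (2022) studied the scenario-wise relaxation through matrix completion, and Khajavirad (2026) gave sufficient conditions for exact semidefinite formulations of sparse box-constrained problems. Bodirsky, Kummer & Thom (2022) showed that copositive cones of order at least five have no semidefinite description. Theorem 1(b) has a different source, since such cones and their duals are allowed as blocks.

General binary quadratic problems need a linear number of sum-of-squares levels (Grigoriev, 2001; Laurent, 2003). Concave problems of fixed rank are polynomially solvable by zonotope enumeration (Allemand, Fukuda, Liebling & Steiner, 2001). Low rank is also known to help the hierarchy *approximate* the optimum (Barak, Raghavendra & Steurer, 2011). We know of no earlier logarithmic exactness theorem, or unbounded degree lower bound, for concave problems of fixed rank.

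Several ideas in the proofs are borrowed:

- Query algorithms yield low-degree certificates (Kaniewski, Lee & de Wolf, 2015).
- Lemma 5 uses a ring separator as in Har-Peled & Mendel (2006).
- Lemma 6 uses importance sampling in the spirit of Langberg & Schulman (2010).
- Section 4.3 combines cone factorizations (Gouveia, Parrilo & Thomas, 2013) with the local analysis of Scheiderer (2018).
- Its last step uses the passage from degree to size due to Lee, Raghavendra & Steurer (2015), in the stronger form of Kothari & Lin (2026).

A *conjunction of width $d$* is the indicator of a sub-box obtained by fixing at most $d$ coordinates. A *weight of width $d$* is a nonnegative combination of such conjunctions. If a randomized algorithm reads at most $d$ coordinates of $z$, the probability of each run is a weight of width $d$, and these weights sum to one. We use the following rules freely.

- A nonnegative function of $d$ coordinates lies in $\Sigma_d$. Moreover $\Sigma_d\Sigma_{d'}\subseteq\Sigma_{d+d'}$.
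- A nonnegative separable function lies in $\Sigma_1$, as one sees by subtracting the minimum from each summand.
- Composition with a coordinatewise map between boxes preserves $\Sigma_d$ and weights.
- If $\chi$ is a conjunction of width $d$ and $g\in\Sigma_{d'}$ on $\{\chi=1\}$, then $\chi g\in\Sigma_{d+d'}$. Hence the leaves of a decision tree can be treated separately, at the cost of adding its depth to the degree.

## 3. Upper bounds

In this section $f$ is admissible of rank $k$ on a box with $|J_s|\le q$. The letters $C,c$ denote positive constants that depend only on $k,q$ and may change from line to line.

We first show that a few queries locate $v(z)$ whenever $f(z)$ is small. This gives a certificate across a polynomial range of scales. The certificates for all scales are then added, so their degrees do not accumulate.

### 3.1. Geometry of near-optimal policies

For $t\in\mathbb R^k$ put $h_s(t,j):=m_s(j)-2t^\top v_s(j)$ and

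$$\Phi(t,z):=f(z)+|t-v(z)|^2=|t|^2+\sum_sh_s(t,z_s).$$

Thus $\Phi(t,\cdot)$ is separable, and $\sqrt{\Phi(\cdot,z)}$ is 1-Lipschitz. Define

$$F(t):=\min_z\Phi(t,z)\ge0,\qquad \sigma_s(t,j):=h_s(t,j)-\min_ih_s(t,i)\ge0 .$$

Each $\sigma_s(\cdot,j)$ is convex, and $\Phi(t,z)=F(t)+\sum_s\sigma_s(t,z_s)$. In particular,

$$F(v(z))\le f(z),\qquad \sigma_s(v(z),z_s)\le f(z).\tag2$$

When we pass to a sub-box, $F$ and $\sigma_s$ are redefined for it. A box has *height $U$* if $\Phi(o,\cdot)\le U$ on it for some $o\in\mathbb R^k$.

Let $z^t$ minimize $\Phi(t,\cdot)$. A *switch at $t$* is a pair $e=(s,j)$ with $j\ne z^t_s$. We attach to it

$$u_e(z):=1[z_s=j],\quad a_e:=\sigma_s(t,j),\quad v_e:=v_s(j)-v_s(z_s^t),\quad w_e:=|v_e|.$$

**Lemma 3.** *(a) If $r\ge\sqrt{F(t)}$, then $\sum_{e:\,a_e\le rw_e}w_e\le Cr$.*

*(b) If the box has height $U$, $0<\theta\le U$ and $r\ge\sqrt{F(t)+\theta}$, then*

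$$\sum_{e:\,w_e>0}\frac{w_e^2}{a_e+rw_e}\le C\log(SU/\theta).$$

*Proof.* (a) Let $W$ be the sum in question. Among its switches keep one with largest $w_e$ for each $s$. Classify these by the position and sign of an entry of $v_e$ of largest modulus. Some class satisfies $|\sum v_e|\ge W/(2qk^{3/2})$. Performing its switches turns $z^t$ into a policy $z$ with $\Phi(t,z)\le r^2+rW$. Hence

$$W/(2qk^{3/2})\le|v(z^t)-t|+|v(z)-t|\le r+\sqrt{r^2+rW},$$

which gives $W\le Cr$.

(b) By (a), the switches with $a_e/w_e\le r$ contribute at most $C$. So do those in each range $2^ir<a_e/w_e\le2^{i+1}r$, $i\ge0$. Since $w_e\le2\sqrt U$, those with $a_e/w_e>S\sqrt U$ contribute at most $2q$. ∎

**Lemma 4.** *There is $\eta=\eta(k,q)\in(0,1)$ with the following property. Let $D=|p-p'|>0$ and $F(p),F(p')\le(\eta D)^2$. Put $B=B(p,\eta D)$, $B'=B(p',\eta D)$ and*

$$\kappa_s:=\min_j\max\Big\{\min_B\sigma_s(\cdot,j),\ \min_{B'}\sigma_s(\cdot,j)\Big\}.$$

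*Then $\sum_s\kappa_s\ge D^2/16$.*

*Proof.* For a switch $e=(s,j)$ at $p$ we have $\sigma_s(\cdot,j)\ge a_e-2\eta Dw_e$ on $B$. So either $\min_B\sigma_s(\cdot,j)\ge a_e/2$, or $a_e\le4\eta Dw_e$. By Lemma 3(a), the $a_e$ of the second kind sum to at most $C\eta^2D^2$. Therefore

$$\Phi(p,z)\le2\sum_s\min_B\sigma_s(\cdot,z_s)+C\eta^2D^2,$$

and likewise for $p'$. Choosing each $z_s$ to attain $\kappa_s$ gives

$$D^2/2\le\Phi(p,z)+\Phi(p',z)\le4\sum_s\kappa_s+2C\eta^2D^2.$$

Take $\eta$ with $2C\eta^2\le1/4$. ∎

### 3.2. Locating a policy with few queries

**Lemma 5.** *For every $U>0$ there is a decision tree of depth at most $C\log S$ such that $|v(z)-v(z')|^2\le CSU$ whenever $z,z'$ reach the same leaf and $f(z),f(z')\le U$.*

*Proof.* With a fixed rule for ties, $z^t$ is determined by the signs of at most $Sq^2$ affine functions of $t\in\mathbb R^k$. It therefore takes at most $S^C$ values. The balls $B(v(z^t),\sqrt U)$ cover $\{F\le U\}$.

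Put $\ell:=3\sqrt{SU}$, and let $P$ be a maximal $\ell$-separated subset of $\{F\le U\}$. Then $|P|\le S^C$. We shrink $P$ while maintaining this invariant: if $f(z)\le U$ and $z$ agrees with the answers so far, then $v(z)$ is within $\ell$ of $P$. It holds initially by (2).

Put $\Lambda:=4/\eta$. We stop when $P$ has diameter at most $2\Lambda\ell$, which gives the assertion. It remains to show that otherwise one query removes a constant fraction of $P$.

Let $r\ge\ell$ be minimal such that some ball $B(p,r)$ with $p\in P$ contains at least $\frac12(4\Lambda+1)^{-k}|P|$ points of $P$.

- If $r>\ell$, cover $P\cap B(p,\Lambda r)$ by at most $(4\Lambda+1)^k$ balls of radius $r/2$ centred in $P$. Minimality shows that at least half of $P$ lies outside $B(p,\Lambda r)$.
- If $r=\ell$, then $B(p,\Lambda r)$ contains at most $(2\Lambda+1)^k$ points of $P$, and not all of them.

In both cases $c|P|$ points lie outside $B(p,\Lambda r)$. Among them choose a set $P'$ of at least $c|P|$ points whose unit directions from $p$ are within $\eta/2$ of one another. Let $p'\in P'$ be nearest to $p$. Then $D:=|p-p'|\ge\Lambda r$, and Lemma 4 provides an index $s$ with $\kappa_s\ge D^2/(16S)>U$.

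Suppose $f(z),f(z')\le U$, with $v(z)$ within $\ell$ of $B(p,r)$ and $v(z')$ within $\ell$ of some $p''\in P'$. Then $v(z)\in B$. With $\alpha:=D/|p''-p|\le1$, the point $(1-\alpha)v(z)+\alpha v(z')$ is within $2r+\eta D/2\le\eta D$ of $p'$, so it lies in $B'$. If $z_s=z'_s$, then (2) and convexity would give $\kappa_s\le U$. Hence $z_s\ne z_s'$.

After reading coordinate $s$ we may therefore discard either $P\cap B(p,r)$ or $P'$. ∎

In the next two lemmas the box has height $U$, we have $0<\theta\le U$, and $L:=\log(SU/\theta)$. We write $g\preceq h$ if $h-g\in\Sigma_d$ for some $d\le CL$.

**Lemma 6.** *There is a randomized algorithm that reads at most $CL$ coordinates and outputs $\hat\tau\in\mathbb R^k$ such that:*

*(a) every run satisfies $|\hat\tau-v(z)|^2\le CSf(z)+\theta$;*

*(b) the function $\Psi(z):=\mathbb E\,\Phi(\hat\tau,z)$ satisfies $f\succeq\Psi/C_1-2\theta$, where $C_1=C_1(k,q)$.*

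*Proof.* Start with $\Omega=B(o,\sqrt U)$, which contains every $v(z)$. Perform rounds $r=2\sqrt U,\sqrt U,\sqrt U/2,\dots$ as long as $r^2>\theta$. At the start of round $r$ the set $\Omega$ has diameter at most $r$. The round has two steps.

1. Delete from $\Omega$ all $t$ with $F(t)>(\eta r/2)^2$.
2. While $\Omega$ contains points $p,p'$ at distance $D>r/2$, perform the following *test* on such a pair. Among the indices with $\kappa_s\ge D^2/(32S)$, draw $s$ with probability proportional to $\kappa_s$, and read $z_s$. We have $\sigma_s(\cdot,z_s)\ge\kappa_s$ throughout one of $B,B'$. Call its centre the loser, and delete the ball of radius $\eta r/4$ around the loser.

The output is a point of the last nonempty $\Omega$. All choices except the draws are fixed functions of the history.

The losers of one round are $\eta r/4$-separated, so a round has at most $C$ tests. By Lemma 4, a test draws $s$ with probability at most $128\kappa_s/r^2$. A point $\tau$ deleted in round $r$ satisfies $|\hat\tau-\tau|\le r$. A point of $B(o,\sqrt U)$ that is never deleted satisfies $|\hat\tau-\tau|^2\le\theta$. By (2), $v(z)$ can only be deleted when $r^2\le CSf(z)$. This proves (a).

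For (b), fix $\tau\in B(o,\sqrt U)$. Deletion of $\tau$ in step 1 implies $r^2\le CF(\tau)$. Let $h$ range over the histories that end just before a test, and let $K_h(z)$ be the probability of $h$. Summing over runs gives

$$\mathbb E|\hat\tau-\tau|^2\preceq\theta+CF(\tau)+\sum_hK_h\sum_sr_h^2\,\Pr(s\mid h)\,1[\text{answer }z_s\text{ deletes }\tau].$$

Each inner summand depends only on $z_s$ and is at most $128\,\sigma_s(\tau,z_s)$.

Suppose such a summand is not identically zero, and take an answer that deletes $\tau$. The losing ball then contains $B(\tau,\eta r/4)$. Choose $j$ with $\sigma_s(\cdot,j)=0$ at the winner. Since $\kappa_s>0$, the set $\{\sigma_s(\cdot,j)=0\}$ misses the losing ball. Its distance from $\tau$ thus lies in $[\eta r/4,r]$. There are at most $q$ such sets for each $s$, so each $s$ contributes in at most $C$ rounds. Within one round $\sum_hK_h\preceq C$. Consequently

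$$\mathbb E|\hat\tau-\tau|^2\preceq\theta+C\Phi(\tau,\cdot).$$

For each output, $\Phi(\hat\tau,\cdot)\le2\Phi(\tau,\cdot)+2|\hat\tau-\tau|^2$ is an inequality between separable functions. Hence, for some $C_0\ge1$,

$$\Psi\preceq C_0\big(\Phi(\tau,\cdot)+\theta\big).\tag3$$

This extends to all $\tau\in\mathbb R^k$, because projecting $\tau$ onto $B(o,\sqrt U)$ does not increase any value of the separable function $\Phi(\tau,\cdot)$.

Now fix $t$. For the switches at $t$ put $b_e:=a_e+w_e\sqrt{F(t)+\theta}$. By Lemma 3(b) there is $Z\le CL$ such that the numbers $\mu_e:=w_e^2/(Zb_e)$, for $w_e>0$, sum to at most one. Make $n$ independent draws, each giving $e$ with probability $\mu_e$ and nothing with the remaining probability. Set

$$\tau:=v(z^t)+\frac1n\sum_{e\text{ drawn}}\frac{u_e(z)v_e}{\mu_e}.$$

Then $\mathbb E\tau=v(z)$ and

$$\mathbb E\,\Phi(\tau,z)=f(z)+\frac1n\Big(Z\sum_{w_e>0}b_eu_e-\Big|\sum_eu_ev_e\Big|^2\Big).$$

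Lemma 3(a) gives the separable inequality $\sum b_eu_e\le C(\Phi(t,\cdot)+\theta)$. So for a suitable $n\le CL$,

$$\mathbb E\,\Phi(\tau,\cdot)\preceq f+\frac{\Phi(t,\cdot)+\theta}{2C_0}.$$

Multiply (3) by the probability of each value of $\tau$ and sum. This yields

$$\Psi\preceq C_0(f+\theta)+\tfrac12\big(\Phi(t,\cdot)+\theta\big)\qquad\text{for every }t.$$

Averaging in the same way over $t=\hat\tau$ gives $\Psi\preceq C_0(f+\theta)+\frac12(\Psi+\theta)$. Thus (b) holds with $C_1=2C_0$. ∎

### 3.3. A certificate for one range of scales

For a sub-box $Y$, let $z\mapsto z^Y$ be a *retraction*, that is, a coordinatewise map onto $Y$ that fixes $Y$. Let $N_Y(z)$ count the coordinates that it changes. Put $\lambda:=C_2S^4$ for a large constant $C_2=C_2(k,q)$. A *$\theta$-model* is a function

$$G(z)=\varphi(z)\,\theta+\sum_i\pi_i(z)\big(f(z^{Y_i})+\theta N_{Y_i}(z)\big),$$

where $\varphi$ and the $\pi_i$ are weights summing to one, and each $Y_i$ has height $\lambda\theta$. Its width is that of its weights.

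A model on a sub-box extends to the whole box by composing its weights and retractions with a retraction onto that sub-box. Models attached to the leaves of a decision tree combine into one model, whose width grows by the depth of the tree.

**Lemma 7.** *There is a $\theta$-model $G$ of width at most $CL$ with $f\succeq G$.*

*Proof.* Put $\theta':=6C_1\theta$. Apply Lemma 5 with $\theta'$ in place of $U$, restrict to one leaf, and apply Lemma 6 there.

On any sub-box where $f>\theta'$, every $\Phi(t,\cdot)$ exceeds $\theta'$, and hence $\Psi\succeq\theta'$. If this holds on the whole leaf, Lemma 6(b) allows the choice $G=\theta$.

Otherwise let $z^\circ$ minimize $f$ on the leaf, and put $t:=v(z^\circ)$. Then $F(t)=f(z^\circ)\le\theta'$, and we may take $z^t=z^\circ$. In terms of the switches at $t$,

$$f=f(z^\circ)+\sum_ea_eu_e-\Big|\sum_eu_ev_e\Big|^2.\tag4$$

By Lemmas 5 and 6(a), we can choose $\delta^2=CS\theta\ge\theta'+\theta$ so that

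$$f(z)\le\theta'\quad\Longrightarrow\quad\Phi(t,z)\le\delta^2\ \text{ and every run has }|\hat\tau-t|\le\delta.\tag5$$

Applying (4) to a single switch gives $w_e^2\le a_e+\delta^2$. Call $e$ *large* if $a_e>4\delta^2$, and *frozen* if $a_e>(24qS\delta)^2$. Switches that are not large have $w_e\le3\delta$. Large switches have $\delta w_e\le a_e$, so Lemma 3(b) gives

$$\sum_{e\text{ large}}w_e^2/a_e\le Z:=CL .$$

With sums over the large switches, define

$$w:=\sum w_eu_e,\qquad a:=\sum a_eu_e,\qquad \xi:=\frac1Z\sum\frac{w_e^2}{a_e}u_e .$$

Let $Y$ be the sub-box of policies that use no frozen switch, and let $z^Y$ undo the frozen switches. This box has height $\theta'+S(24qS\delta)^2\le\lambda\theta$. Comparing the coefficients of $u_e$ and $u_eu_{e'}$ in (4), we obtain

$$f(z)-f(z^Y)\succeq\sum_{e\text{ frozen}}(a_e-6qS\delta w_e)u_e-2w^2\succeq\theta N_Y-2w^2.\tag6$$

The inequality $2w_ew_{e'}\le a_ew_{e'}^2/a_{e'}+a_{e'}w_e^2/a_e$ similarly gives $w^2\preceq Za\xi$.

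Let $K(z)$ be the probability that $|\hat\tau-t|\le\delta$. Put $n:=\lceil16C_1Z\rceil$ and

$$\pi:=K(1-\xi)^n,\qquad\varphi:=1-\pi=(1-K)(1-\xi)^n+\xi\sum_{i=0}^{n-1}(1-\xi)^i .$$

The functions $K,1-K,\xi,1-\xi$ are weights, the last two of width one. So $\pi$ and $\varphi$ are weights of width at most $CL$, and $n\xi(1-\xi)^n\preceq\varphi$.

If $a(z)>0$, then $\Phi(t,z)\ge a(z)>4\delta^2$. The Lipschitz property therefore gives $a\le4\Phi(\hat\tau,\cdot)$ for every output with $|\hat\tau-t|\le\delta$. Both sides are separable, so $Ka\preceq4\Psi$. Altogether,

$$\pi w^2\preceq Z\cdot Ka\cdot\xi(1-\xi)^n\preceq\frac{4Z}n\,\varphi\Psi .$$

Take $G:=\varphi\theta+\pi\,(f(z^Y)+\theta N_Y)$. By (6) and Lemma 6(b),

$$f-G\succeq\varphi\Big(\frac\Psi{C_1}-3\theta-\frac{8Z}n\Psi\Big)\succeq\frac{\varphi\,(\Psi-\theta')}{2C_1}.$$

By (5), $\varphi$ vanishes wherever $f\le\theta'$. Each conjunction occurring in $\varphi$ therefore defines a sub-box on which $f>\theta'$, and there $\Psi\succeq\theta'$. Hence $f\succeq G$. ∎

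### 3.4. Summing over all scales

*Proof of Theorem 2(a).* Choose $\theta_0>0$ so that the whole box has height $\lambda\theta_0$. Put

$$\theta_j:=\frac{\theta_{j-1}}{16S^2\lambda},\qquad U_j:=\lambda\theta_j .$$

In this proof $\preceq$ refers to degree $C\log S$, with $C$ independent of $j$.

For $j\ge1$, apply Lemma 5 with $U=U_{j-1}$. On a leaf where $f>U_{j-1}$, take the constant model $\theta_j$. On any other leaf, let $o$ be the value of $v$ at a policy with $f\le U_{j-1}$. All such policies in the leaf satisfy $\Phi(o,z)\le CSU_{j-1}$. By separability, the smallest box containing them has height $CS^2U_{j-1}$. Apply Lemma 7 to this box with $\theta=\theta_j$, so that $L\le C\log S$.

Combining the leaves gives a $\theta_j$-model $G_j$ of width $C\log S$. Since $f\le U_{j-1}$ on any box of height $U_{j-1}$, we have

$$f\succeq G_j\quad\text{on every sub-box of height }U_{j-1}.\tag7$$

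In particular $f\succeq G_1$. We claim that $G_{j-1}\succeq G_j$ for $j\ge2$.

Expand $G_j=\sum_i\alpha_i\chi_ig_i$, where $\alpha_i\ge0$, the $\chi_i$ are conjunctions, and $\sum_i\alpha_i\chi_i=1$. Each $g_i$ is either $\theta_j$ or of the form $f(z^{Y_i})+\theta_jN_{Y_i}$. On a box of height $U_j$ write $f=\Phi(o,\cdot)-|v-o|^2$ and expand $v$ around one policy. This represents $g_i$ as a sum of functions of at most two coordinates, whose sup norms total at most

$$U_j+(2S+1)^2U_j+S\theta_j\le8S^2U_j=\theta_{j-1}/2 .$$

It follows that $|G_j|\le\theta_{j-1}/2$ and $G_j\preceq\theta_{j-1}$.

Let $Y$ have height $U_{j-1}$, and let $g$ be one of the summands of $g_i$. The difference $(\chi_ig)(z)-(\chi_ig)(z^Y)$ vanishes unless the retraction changes one of the $C\log S$ coordinates involved. Hence

$$(\chi_ig)(z)-(\chi_ig)(z^Y)\preceq\|g\|_\infty\big(\chi_i(z)+\chi_i(z^Y)\big)N_Y(z).$$

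Indeed, the inequality holds pointwise with $N_Y$ counting only these coordinates, and the other coordinates add a weight. Summing and using (7) gives

$$G_j(z)\preceq G_j(z^Y)+\theta_{j-1}N_Y(z)\preceq f(z^Y)+\theta_{j-1}N_Y(z).$$

Thus each of the functions mixed in $G_{j-1}$ is $\succeq G_j$. Multiplying by the weights of $G_{j-1}$ and summing proves the claim.

Therefore

$$f-G_j=(f-G_1)+\sum_{i=2}^j(G_{i-1}-G_i)\in\Sigma_d$$

for one $d\le C\log S$ and all $j$. Since $G_j\to0$ and $\Sigma_d$ is closed, $f\in\Sigma_d$. ∎

### 3.5. The semidefinite relaxation

*Proof of Theorem 1(a).* Take $d=\lceil C(n_1,n_2)\log S\rceil$ from Theorem 2(a). Let $\mathcal U$ be the space of functions of $(x,z)$ that are affine in $x$ and have degree at most $d$ in $z$. Consider linear functionals $\mathcal L$ on the span of $\mathcal U\cdot\mathcal U$ with $\mathcal L(1)=1$ and $\mathcal L(g^2)\ge0$ for all $g\in\mathcal U$. This is one semidefinite constraint of order $\dim\mathcal U\le(n_1+1)(1+n_2S)^d$.

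The relaxation consists of all points

$$
\begin{aligned}
\mathsf X&=\mathcal L(xx^\top),\qquad \mathsf Z_s=\mathcal L(x_0\mathbf e_{z_s}x^\top),\\
\mathsf Y_s&=\mathcal L(x_0^2\mathbf e_{z_s}\mathbf e_{z_s}^\top)-\sum_{i<j}\nu_{sij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top,\qquad \nu_{sij}\ge0 .
\end{aligned}
$$

To represent a feasible point, let $\mathcal L$ be evaluation at $x$ followed by expectation over independent $z_s$ with laws $y_s/x_0$ (arbitrary if $x_0=0$). Take $\nu_{sij}=(y_s)_i(y_s)_j$.

Let the data be regular. By the first condition, the linearized objective is at least $\mathcal L(Q)$. Homogenizing with $x_0+\mathbf 1^\top x=1$ gives

$$Q-\mathrm{val}=x^\top\bar{\mathsf A}x+2x_0b(z)^\top x+x_0^2m(z),\qquad\bar{\mathsf A}:=\mathsf A-\mathrm{val}\,\mathbf 1\mathbf 1^\top,$$

with $b$ and $m$ separable. By the second condition, homogeneity and continuity, this form is nonnegative for all $(x_0,x)\in\mathbb R^{1+n_1}$. So $\bar{\mathsf A}$ is positive semidefinite and its range contains $b(z)$. Put $v:=-(\bar{\mathsf A}^{1/2})^+b$, where $+$ denotes the pseudoinverse. Then

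$$Q-\mathrm{val}=|\bar{\mathsf A}^{1/2}x-x_0v(z)|^2+x_0^2\big(m(z)-|v(z)|^2\big),$$

and $m-|v|^2$ is admissible of rank $n_1$. By Theorem 2(a), $Q-\mathrm{val}$ is a sum of squares from $\mathcal U$. Hence $\mathcal L(Q)\ge\mathrm{val}$. ∎

## 4. Lower bounds

### 4.1. Polynomials on sorted strings

Let $N=2^n$. For $0\le c\le N$, let $\langle c\rangle\in\{0,1\}^N$ consist of $c$ ones followed by zeros.

**Lemma 8.** *There are a probability distribution on $\{0,1\}^N$ and a number $K=O(N^{1/5})$ such that every vector-valued $g$ of degree at most $n/200$ satisfies*

$$\max_c|g(\langle c\rangle)|^2\le K\,\mathbb E|g|^2,\qquad\sum_{c=1}^N|g(\langle c\rangle)-g(\langle c-1\rangle)|^2\le K\,\mathbb E|g|^2 .$$

*Proof.* Identify the coordinates with the leaves of a complete binary tree of depth $n$. Give each node an independent uniform bit, and mark each inner node independently with probability $1/20$. A leaf takes the bit of its highest marked ancestor. If it has none, it is *free* and takes its own bit. Each leaf is free with probability $(19/20)^n$.

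Condition on leaf $c$ being free. That leaf and the $n$ subtrees branching off its path form $n+1$ independent blocks. Each block equals either prescribed constant string with probability at least $1/40$. Both $\langle c-1\rangle$ and $\langle c\rangle$ are constant on every block. Let $\omega$ be one of these two strings.

For each block choose an orthonormal basis of functions that includes the constant $1$. At $\omega$, the squares of the other basis functions sum to at most $40$. A function $h$ of degree at most $d:=\lfloor n/200\rfloor$ expands into products with at most $d$ nonconstant factors. By Cauchy–Schwarz,

$$|h(\omega)|^2\le\sum_{j\le d}\binom{n+1}j40^j\;\mathbb E\big[|h|^2\,\big|\,c\text{ free}\big].$$

The sum is at most $800^d(21/20)^{n+1}$. Therefore

$$|h(\omega)|^2\le\Gamma\,\mathbb E\big[1[c\text{ free}]\,|h|^2\big],\qquad\Gamma:=\tfrac{21}{20}\,800^d\big(\tfrac{21}{19}\big)^n=O(N^{0.193}).$$

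Taking $h=g$ gives the first inequality.

For the second, take $h=\partial_cg:=g|_{z_c=1}-g|_{z_c=0}$ and sum over $c$. Given the marks and the inner bits, the free leaves are independent uniform bits and the other leaves are fixed. Fourier expansion in the free leaves gives

$$\mathbb E\sum_{c\text{ free}}|\partial_cg|^2\le4d\,\mathbb E|g|^2 .$$

So $K=(4d+1)\Gamma$ works. ∎

Related degree bounds for sorted strings arise in ordered search; see Bun & Voronova (2023).

### 4.2. A hard function of rank three

*Proof of Theorem 2(b).* Write $z=(z^1,\dots,z^4)$ with $z^i\in\{0,1\}^N$. Let $M_i$ be the number of ones in $z^i$, and put $W:=\sum_iM_i-2N$. The number of pairs in $z^i$ in which a zero precedes a one is

$$\operatorname{inv}(z^i)=\sum_{b=1}^Nbz_b^i-\tfrac12M_i(M_i+1).$$

Define

$$f_N:=(W-1)(W-2)+8\sum_{i=1}^4\operatorname{inv}(z^i).$$

The first term is a knapsack polynomial as in Grigoriev (2001). Since $W$ is an integer, $f_N$ has minimum $0$, and its maximum is $O(N^2)$. Up to a separable function, $f_N$ equals $(\sum M_i)^2-4\sum M_i^2=-|v|^2$, where

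$$v:=M_1(1,1,1)+M_2(1,-1,-1)+M_3(-1,1,-1)+M_4(-1,-1,1).$$

So $f_N$ is admissible of rank three.

Suppose $f_N+\frac1{400}=|g|^2$ for a vector-valued $g$ of degree at most $n/200$. There are at least $N^3/64$ points $c\in\{0,\dots,N-1\}^4$ with $\sum c_i=2N$. For each of them consider

$$g^c(u):=g\big(\langle c_1+u_1\rangle,\dots,\langle c_4+u_4\rangle\big),\qquad u\in\{0,1\}^4 .$$

If $u$ has $w$ ones, then $|g^c(u)|^2=(w-1)(w-2)+\frac1{400}$. Let $\bar g_w$ be the average of $g^c(u)$ over these $u$.

The function $g^c$ has eight mixed third differences: choose three coordinates, and fix the remaining one at $w\in\{0,1\}$. For given $w$ their average is

$$\delta_w=\bar g_{w+3}-3\bar g_{w+2}+3\bar g_{w+1}-\bar g_w .$$

We have

$$|\delta_1+3\delta_0|=|\bar g_4-6\bar g_2+8\bar g_1-3\bar g_0|\ge3\sqrt2-\sqrt{6+\tfrac1{400}}-\tfrac{14}{20}>1 .$$

So for every $c$, one of the eight differences has norm at least $1/4$.

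Fix one of the eight types and sum its squared norm over $c$. The three differenced coordinates determine $c$. Apply the first inequality of Lemma 8 to the remaining string, and then the second inequality to each of the other three. The sum is at most $K^4\,\mathbb E|g|^2$, where the four strings are independent. Hence

$$N^3/1024\le8K^4\,\mathbb E|g|^2=O(N^{14/5}),$$

which fails for large $N$. ∎

### 4.3. From degree to size

For $h:\{0,1\}^m\to[0,1]$, let $M_S^h$ be the matrix with entries $h(z_I)$. Its rows are the $m$-subsets $I\subseteq[1:S]$ and its columns are the $z\in\{0,1\}^S$. Its *psd rank* is the least order of positive semidefinite matrices $\mathsf P_I,\mathsf P'_z$ with $h(z_I)=\operatorname{tr}(\mathsf P_I\mathsf P'_z)$.

Expectations are now uniform. A *pseudodensity of degree $2d$* is a function $D$ with $\mathbb ED=1$ and $\mathbb E[Dg]\ge0$ for all $g\in\Sigma_d$. The operator $T_\rho$ multiplies Fourier coefficients of order $i$ by $\rho^i$. We use the following result.

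**Theorem 9** (Kothari & Lin, 2026, Theorem 1.10). *Let $D$ be a pseudodensity of degree $2d\le m$ with $\mathbb E[D\,T_\rho h]<-\epsilon$, where $0<\rho<1$ and $0<\epsilon\le1$. For $S\ge2m$ and integers $2\le p\le\lceil d/2\rceil$,*

$$\operatorname{rk}_{\rm psd}M_S^h\ge\Big(\frac{2dS\log(1/\rho)}{Cmp\log^2p}\Big)^{p/2}\frac{\epsilon}{2\|D\|_\infty\sqrt{\mathbb Eh}},$$

*where $C$ is an absolute constant.*

Let $S$ be large. Put $n:=\lfloor\frac1{40}\log_2S\rfloor$, $N:=2^n$, $m:=4N$ and $d:=\lfloor n/200\rfloor$. Let $h:=(f_N+\frac1{800})/H$, where $H=O(N^2)$ is the maximum of the numerator.

**Corollary 10.** $\operatorname{rk}_{\rm psd}M_S^h\ge S^{d/8}$.

*Proof.* By Theorem 2(b) and separation, some $D$ of degree at most $2d$ pairs nonnegatively with $\Sigma_d$ and satisfies $\mathbb E[D(f_N+\frac1{400})]<0$. For every character $\chi$ of order at most $2d$ we have $1\pm\chi\in\Sigma_d$. So all Fourier coefficients of $D$ are bounded in modulus by $\mathbb ED$, and we may normalize $\mathbb ED=1$. Then

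$$\|D\|_\infty\le(5N)^{2d},\qquad\mathbb E[Dh]<-\frac1{800H}.$$

Since $h$ is quadratic, $|\mathbb E[D(T_\rho h-h)]|\le2(1-\rho)m^2$. Theorem 9 thus applies with $1-\rho=1/(3200Hm^2)$, $\epsilon=1/(1600H)$ and $p=\lceil d/2\rceil$. For large $S$ it gives the bound

$$(S/N^6)^{d/4}N^{-3}(5N)^{-2d}\ge S^{d/8}.\qquad∎$$

*Proof of Theorem 1(b).* Take a relaxation of size $R$ that is exact for all regular data. We show that $\operatorname{rk}_{\rm psd}M_S^h\le(RS)^C$, where $C$ now depends on $n_1$ and $\Delta$. Corollary 10 then finishes the proof.

Identify the first two recourse options with $0$ and $1$, let any further options copy the second, and embed $\mathbb R^3$ in $\mathbb R^{n_1}$. For an $m$-subset $I$ put

$$\Phi_I(\tau,z):=f_N(z_I)+|\tau-v(z_I)|^2 .$$

*Step 1: regular data.* Let $t_0$ be a point of the open orthant, and let $\varepsilon>0$ be small. We can write

$$\varepsilon^2\Phi_I\Big(\frac{t-t_0}\varepsilon,z\Big)=|t|^2+\sum_s\big(\gamma_s(z_s)+2\beta_s(z_s)^\top t\big).\tag8$$

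Let $\mathsf A$ be the identity, let $\mathsf B_s$ have rows $\beta_s(j)^\top/p_s$, and let $(\mathsf C_s)_{ij}=(\gamma_s(i)+\gamma_s(j))/(2p_s)$. For fixed $x$, the objective is then linear on the feasible $y_s$. For $x_0\ne0$, $Q(x,z)$ is $x_0^2$ times (8) evaluated at $t=x/x_0$. Hence $Q\ge0$ everywhere.

If $f_N(z_I)=0$, then $Q$ vanishes at the feasible point $x=t/(1+\mathbf 1^\top t)$ with $t=t_0+\varepsilon v(z_I)>0$. So $\mathrm{val}=0$ and the data are regular.

*Step 2: certificates from fixed spaces.* Replace the product cone by its smallest face containing the affine section. This face is a product of faces, and its first factor is isomorphic to a semidefinite cone. The section meets its relative interior. By conic duality, every affine function that is nonnegative on the section equals there a nonnegative constant plus linear functionals that are nonnegative on the individual factors.

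For $t>0$ and $z\in\{0,1\}^S$, choose semialgebraically a preimage of the lifted point with $x=t/(1+\mathbf 1^\top t)$ and policy $z$. Let $V_0$ be spanned by $1$ and the entries of the square root of its semidefinite block, all divided by $x_0$. For $i\in[1:R]$, let $V_i$ be spanned by its coordinates in $\mathcal K_i$, divided by $x_0^2$. Thus $\dim V_0\le R^2+1$ and $\dim V_i\le\Delta$.

Finitely many semialgebraic functions are simultaneously analytic on some open ball. Restrict $t$ to such a ball, and let $t_0$ be its centre. By exactness, for every $I$ and all small $\varepsilon$, the function (8) is a sum of at most $\dim V_0$ squares from $V_0$ and one nonnegative function from each $V_i$.

*Step 3: magnification at $t_0$.* In each $V_i$, $i\ge0$, choose a basis adapted to the filtration by order of vanishing at $t_0$, where the order is the minimum over $z$. The lowest homogeneous Taylor terms of the basis functions are linearly independent. They span a space $V_i^*$ of polynomials in $\tau$ whose coefficients are functions of $z$.

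If a basis function $g$ has order $\nu$, then $\varepsilon^{-\nu}g(t_0+\varepsilon\tau,z)$ converges locally uniformly to its lowest term as $\varepsilon\to0$. Consider functions $g_\varepsilon(t_0+\varepsilon\tau,z)$, with $g_\varepsilon\in V_i$, that stay bounded for $|\tau|\le1$. By linear independence of the limits, their coordinates in the rescaled basis stay bounded. So a subsequence converges pointwise to an element of $V_i^*$.

Substitute $t=t_0+\varepsilon\tau$ in the certificates of Step 2 and divide by $\varepsilon^2$. All terms are nonnegative and sum to $\Phi_I$, so we may pass to a limit:

$$\Phi_I=\sum_l\psi_l^2+\sum_{i=1}^Rg_i,\qquad\psi_l\in V_0^*,\quad0\le g_i\in V_i^* .\tag9$$

Every term is a polynomial in $\tau$ between $0$ and $\Phi_I$. Hence the $\psi_l$ are affine in $\tau$, and the $g_i$ are at most quadratic.

*Step 4: removing the small cones.* Put $\omega:=1+|\tau|^2$. Equip the elements of $V_i^*$ of degree at most two in $\tau$ with the norm $\sup|g|/\omega$. Choose an Auerbach basis $(b_l)$ of this space, so that $|b_l|\le\omega$ and coordinates are bounded by the norm. Since $\Phi_I\le CN^2\omega$, we have $g_i=\sum\alpha_lb_l$ with $|\alpha_l|\le CN^2$.

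Define $\zeta>0$ by $2R\Delta\zeta(1+48N^2)=\frac1{800}$, and round each $\alpha_l$ down to a multiple $\alpha_l'$ of $\zeta$. Then $g_i+2\Delta\zeta\omega$ is a nonnegative combination of the nonnegative functions

$$\sum_l\alpha_l'b_l+\Delta\zeta\omega,\qquad b_l+\omega,\qquad\omega .$$

As $i$ and $I$ vary, at most $(RS)^C$ such functions occur. Each is a nonnegative quadratic in $\tau$ for every $z$, hence a sum of $n_1+1$ squares of functions affine in $\tau$. Together with (9), this shows that all the functions $\Phi_I+2R\Delta\zeta\omega$ are sums of squares from one space of dimension at most $(RS)^C$, whose elements are affine in $\tau$.

Now substitute $\tau=v(z_I)$, which is linear in $z$. A function $a(z)+b(z)^\top\tau$ becomes a linear combination of $a$ and the products $b_jz_s$. Thus

$$f_N(z_I)+2R\Delta\zeta\big(1+|v(z_I)|^2\big)$$

is a sum of squares from a space of dimension at most $(RS)^C$ that does not depend on $I$.

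Finally, $v$ is a sum of $4N$ terms of norm at most $\sqrt3$, so $48N^2-|v(z_I)|^2\in\Sigma_2$. Add $2R\Delta\zeta$ times this function, and enlarge the space by all quadratics in $z$. Then every $f_N(z_I)+\frac1{800}$ is a sum of squares from one space of dimension at most $(RS)^C$. The Gram matrices of these sums, paired with the rank-one evaluation matrices, form a psd factorization of $H\cdot M_S^h$ of that order. ∎

**Remark.** The preprint of Kothari and Lin is needed only for the sharp exponent. Theorem 1.8 of Lee, Raghavendra & Steurer (2015) gives $\operatorname{rk}_{\rm psd}M_S^h\ge c_h(S/\log S)^{d/2}$ for every fixed nonnegative $h\notin\Sigma_d$. Applied with fixed but arbitrarily large $N$, it already excludes polynomial size.

## 5. Conclusions

For fixed $n_1\ge3$ and $n_2\ge2$, the smallest conic relaxation of (1) that is exact for all regular data has size $S^{\Theta(\log S)}$. A moment relaxation of logarithmic level attains this order, and completely positive blocks of bounded order cannot improve it.

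The upper bound is not proved for data with binding first-stage bounds or with recourse costs that fail edge concavity. The lower bound does not cover $n_1\le2$. It also concerns exactness only, so it is compatible with the very small gaps observed for the scenario-wise relaxation.
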